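# On the Exact Decay Rate of Local Policies for Graph-Structured Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $\gamma$-discounted Markov decision processes whose dynamics respect a graph, and ask how fast the loss from using only $m$-hop information decays. For one active agent, Faizal, Ozdaglar and Wainwright (2026) bounded this loss under a spectral condition on a Dobrushin-type matrix. When the rows and columns of that matrix sum to at most $c<1$, their bound is of order $(\gamma c)^m$. We remove the spectral condition and sharpen the bound by a further factor that is exponentially small on this class. The resulting exponent is minimax optimal for every $c$. In particular, the worst-case loss is of order $(\gamma c^{3/2})^m$ for $c\le 1/4$. For many agents, we show that the exponential decay they state for $m$-hop cooperative policies fails: on a path, the loss per agent can be $\Omega(1/m)$ under arbitrarily weak interactions. We recover exponential accuracy, with an explicit construction and no spectral condition, by letting neighbors also coordinate contingency plans.

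## 1. Introduction

Many sequential decision problems take place on a network. Each node has a state, chooses an action and earns a reward, and its next state depends only on its neighbors. The joint state space is exponentially large, so one would like to decide from local information.

Epidemic control is a typical example. An individual deciding whether to take a treatment may know the health of everyone within $m$ contacts, and of nobody else. A distant outbreak changes her expected future health, but this need not change what she should do now. It does so only if some consequence of her present decision lasts long enough to interact with the outbreak.

Faizal, Ozdaglar and Wainwright (2026), henceforth FOW, compare local policies with the unregularized global optimum. Their single-agent theorem measures the first effect, the influence of distant states on values. This leaves open the following question:

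> At what rate, exactly, does the loss of the best local policy decay with its radius?

**Our contributions.** We address both main theorems of FOW.

1. For a single active agent, Theorem 1 bounds the loss of the FOW policy on every graph-structured MDP. The bound needs no spectral condition, and is never larger than theirs when theirs applies. Theorem 2 determines the minimax exponent at every interaction strength and shows that this policy attains it.

2. For many agents, Theorem 3 gives a counterexample to Theorem 2 of FOW. Theorem 4 replaces that result by an exponential guarantee for a larger class of cooperative policies, with an objective that each node builds from its own reward and kernel.

## 2. Related Work

Influence matrices go back to Dobrushin (1970), and dominating the disagreements of a coupling by a random set is the method of van den Berg and Maes (1994). Qu, Wierman and Li (2022) obtained $\gamma^m$ decay for the $Q$-functions of localized policies from the finite speed of propagation, an observation we also use. Qu et al. (2020) and Chakraborty et al. (2026) prove decay for the values of given policies under Dobrushin-type conditions. Zhang et al. (2023) compare local policies with an entropy-regularized optimum.

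Congeduti, Mey and Oliehoek (2021) bound the loss of one agent that approximates the influence of its surroundings. DeWeese and Qu (2024) prove matching bounds in a different model, with moving agents and independent transitions. For the model studied here, the FOW bounds are the best we know, and we know of no earlier determination of the exponent. We take from FOW the model, the frozen-boundary policy, and the idea of studying mixed second differences of $Q^*$.

Our exponent involves the life periods of a branching process with immigration, studied by Zubkov (1972) and by Seneta and Tavaré (1983). We prove the estimates we need directly. Maximizing a sum of local functions over joint actions is the coordination-graph method of Guestrin, Koller and Parr (2001). Our counterexample uses the cut-and-paste argument of communication complexity (Kushilevitz and Nisan, 1997). Theorem 4 uses the sparse sampling tree of Kearns, Mansour and Ng (2002), with the randomness fixed in advance as in Ng and Jordan (2000).

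## 3. Setup

Let $\mathcal G$ be a graph on $[n]$ with distance $d_{\mathcal G}$, and let $\mathbb N_i^k=\{j: d_{\mathcal G}(i,j)\le k\}$. Node $i$ has finite state and action spaces $\mathcal S_i$ and $\mathcal A_i$. Rewards and transitions have the form
$$
R(s,a)=\sum_i R_i(s_i,a_i),\qquad \mathbb P(s'\mid s,a)=\prod_i \mathbb P_i\big(s_i'\mid (s,a)_{\mathbb N_i^1}\big).
$$
Fix $\gamma\in(0,1)$. We write $Q^\pi$ for the $Q$-function of a policy $\pi$, $Q^*$ for the optimal one, and $\mathscr B^*$ for the Bellman optimality operator. Set
$$
\operatorname{gap}(\pi)=\|Q^\pi-Q^*\|_\infty,\qquad \operatorname{reg}(s,a)=\max_{a'}Q^*(s,a')-Q^*(s,a).
$$
Telescoping the Bellman equation along the trajectory of $\pi$ started at $(s,a)$ gives
$$
Q^*(s,a)-Q^\pi(s,a)=\mathbb E\sum_{t\ge1}\gamma^t\operatorname{reg}(s(t),a(t)). \tag{1}
$$
This identity also holds for randomized, history-dependent policies.

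The entry $\mathbf C_{ij}$ of the *influence matrix* is the largest total variation change in $\mathbb P_i(\cdot\mid s,a)$ caused by altering $(s_j,a_j)$ alone. It vanishes when $d_{\mathcal G}(i,j)>1$. If $(s,a)$ and $(\tilde s,\tilde a)$ agree outside a set $D$ of nodes, the triangle inequality gives
$$
d_{\rm TV}\big(\mathbb P_i(\cdot\mid s,a),\mathbb P_i(\cdot\mid\tilde s,\tilde a)\big)\le(\mathbf C\mathbf 1_D)_i. \tag{2}
$$
The largest row sum, largest column sum and spectral radius are denoted by $\|\mathbf C\|_\infty$, $\|\mathbf C\|_1$ and $\rho(\mathbf C)$. Finally, $\operatorname{osc}(f)=\max f-\min f$.

## 4. Main Results

Sections 4.1 and 4.2 treat one active agent, and Sections 4.3 and 4.4 treat many.

### 4.1. One active agent

Suppose that $R_j=0$ and $|\mathcal A_j|=1$ for $j\ne1$, and write $|j|=d_{\mathcal G}(1,j)$. An *$m$-hop policy* depends only on the states in $\mathbb N_1^m$.

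Fix $m\ge1$ and a reference state $\bar s$. The *frozen MDP* is obtained by substituting $\bar s_i$ for $s_i$, for all $|i|>m$, in the kernels of the nodes at distance $m$. Its optimal $Q$-function $Q^\dagger$ depends only on the states in $\mathbb N_1^m$ and the action, and is the projected fixed point of FOW.

For $|j|=m$, let $h_j$ be the largest total variation change in $\mathbb P_j$ caused by altering states outside $\mathbb N_1^m$. Set $h_j=0$ for all other $j$. By (2), $h_j\le\|\mathbf C\|_\infty$. Assuming $\gamma\rho(\mathbf C)<1$, the sharpest form of Theorem 1 of FOW, their equation (6b), bounds the gap of a policy greedy for $Q^\dagger$ by
$$
U^{(m)}=\frac{2\operatorname{osc}(R_1)}{1-\gamma}\sum_{t\ge m}\gamma^t(\mathbf C^th)_1.
$$

Our bound has two ingredients. The first is a capped version of this sum, which is always finite:
$$
e_m=\operatorname{osc}(R_1)\sum_{t\ge m}\gamma^{t+1}\min\{1,(\mathbf C^th)_1\}.
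$$
The second measures how long the consequences of a decision last. Define random sets of nodes by $D_0=\emptyset$ and
$$
D_{t+1}=\big\{j:\ U_{t+1,j}<(\mathbf C\mathbf 1_{D_t\cup\{1\}})_j\big\}, \tag{3}
$$
where the $U_{t,j}$ are independent and uniform on $[0,1]$. For $k\ge1$, let $\theta_k$ be the probability that, for some $t\ge0$,
$$
D_1,\dots,D_t\text{ are all nonempty}\quad\text{and}\quad t+\max_{j\in D_t\cup\{1\}}|j|\ge k-1.
$$

**Theorem 1.** *For every graph-structured MDP with one active agent and every $m\ge1$, any $m$-hop policy $\pi^\dagger$ greedy for $Q^\dagger$ satisfies*
$$
\operatorname{gap}(\pi^\dagger)\le\frac{2\gamma e_m}{1-\gamma}\,\min\Big\{1,\ \sum_{\ell\ge0}\gamma^\ell\theta_{m+\ell}\Big\}. \tag{4}
$$

The proof is in Appendix A. The first factor in (4) is at most $\gamma^2U^{(m)}$. The second factor is what changes the exponent.

**Proof sketch:** A policy is unaffected by errors that shift the values of all actions equally. We therefore couple four trajectories, given by two first actions in each of two models. The change of action creates disagreements near node 1, which are dominated by $D_t$. The change of model creates disagreements that move inward by at most one hop per step. If the first kind dies out before it can meet the second, the four returns cancel exactly.

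### 4.2. Interaction strength and the exact rate

Define the minimax gap
$$
G_m(\gamma,c)=\sup_{M}\ \inf_{\pi\ m\text{-hop}}\operatorname{gap}(\pi).
$$
The supremum is over all MDPs $M$ with one active agent, on any graph, such that $\operatorname{osc}(R_1)\le1$ and $\max\{\|\mathbf C\|_1,\|\mathbf C\|_\infty\}\le c$.

For $0<c<1$, let $\lambda=\lambda(c)$ be the unique solution in $(c,1)$ of
$$
\sum_{k\ge0}\Big(\frac c\lambda\Big)^{k+1}\prod_{i=1}^k(1-c^i)=1. \tag{5}
$$
It exists because the left side is continuous and decreasing in $\lambda$, diverges as $\lambda\downarrow c$, and telescopes to $1-\prod_{i\ge1}(1-c^i)<1$ at $\lambda=1$. Put
$$
\mu=\mu(c)=\max\{\sqrt c,\ \lambda(c)\}<1.
$$

**Theorem 2.** *Let $m\ge2$.*

*(a) For $0<c<1$,*
$$
\frac{\gamma^3(1-\gamma)c^2(1-c)}{64\,m^3}\,(\gamma c\mu)^m\ \le\ G_m(\gamma,c)\ \le\ \frac{2m\,(\gamma c\mu)^m}{(1-\gamma)(1-c)^2(1-\mu)^2}.
$$
*In particular, $G_m(\gamma,c)^{1/m}\to\gamma c\mu(c)$.*

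*(b) For $0<c\le1/4$, $G_m(\gamma,c)=\Theta\big((\gamma c^{3/2})^m\big)$, with constants depending only on $\gamma$ and $c$.*

*(c) For $c\ge1$, $\ \dfrac{\gamma^{m+3}}{4(1-\gamma)}\le G_m(\gamma,c)\le\dfrac{2\gamma^{m+2}}{(1-\gamma)^2}$.*

*The policy $\pi^\dagger$ attains the upper bounds. The lower bounds hold even for randomized policies that also observe all past global states.*

The proof is in Appendix B. For $c<1$, the FOW bound on this class is $O((\gamma c)^m)$, so the base improves by the factor $\mu(c)$. At $c=0.1$ it falls from $0.1\gamma$ to about $0.032\gamma$.

The two terms in $\mu$ correspond to two mechanisms.

- **Collision.** The action travels $m/2$ hops outward, meets a distant signal that has traveled $m/2$ hops inward, and the outcome travels $m/2$ hops back. This takes $m$ steps and $3m/2$ transmissions.
- **Commitment.** The agent must repeat its action for as long as any record of it survives, and each repetition creates a new record. The commitment lasts $m$ steps with probability about $\lambda^m$.

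Each mechanism dominates for some $c$. Comparing (5) with a geometric series gives $\lambda<2c$, so $\lambda<\sqrt c$ for $c\le1/4$. At $c=1/2$, the first three terms of (5) evaluated at $\lambda=\sqrt c$ already exceed one, so $\lambda>\sqrt c$. The column-sum bound is also needed: with a row-sum bound alone, the base $\gamma c$ cannot be improved (Appendix B.3).

### 4.3. Many agents

FOW call a policy *$m$-hop cooperative* if
$$
\pi(s)\in\arg\max_a\sum_iF_i\big((s,a)_{\mathbb N_i^{m/2}}\big) \tag{6}
$$
for some real functions $F_i$. The definition needs a tie rule, since every policy satisfies (6) with $F_i\equiv0$. We break ties lexicographically. The argument of FOW proceeds by uniform approximation of $Q^*$, and so asserts its conclusion for every tie rule.

**Theorem 3.** *Let $0<c\le1$, $m\ge1$ and $n\ge m+2$. There is an MDP on the $n$-node path, with $|\mathcal S_i|\le4$, $|\mathcal A_i|\le2$, $\operatorname{osc}(R_i)\le1$ and $\max\{\|\mathbf C\|_1,\|\mathbf C\|_\infty\}\le c$, in which every $m$-hop cooperative policy satisfies*
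$$
\operatorname{gap}(\pi)\ge\frac{(\gamma c/5)^3}{1-\gamma}\Big\lfloor\frac n{m+2}\Big\rfloor.
$$

The proof is in Appendix C. These instances satisfy the hypothesis $\sqrt\gamma\rho(\mathbf C)<1$ of Theorem 2 of FOW, whose bound here is $O\big(n(\sqrt\gamma c)^{m/2}\big)$. That bound is therefore false for large $m$.

The error is in their Lemma 6, which bounds a mixed second difference of $\max_\theta f_\theta$ by those of the functions $f_\theta$. Take $f_\theta(x,y)=\theta(x+y)$ with $\theta,x,y\in\{\pm1\}$. Each $f_\theta$ has mixed difference $0$, while the maximum $|x+y|$ has mixed difference $4$. Their single-agent theorem does not use this lemma.

### 4.4. Exponential accuracy with contingency plans

By Theorem 3, weak interactions alone cannot make the class (6) exponentially accurate. We enlarge it by giving node $i$ auxiliary variables $\omega_i\in(\mathcal S_i\times\mathcal A_i)^W$. A *lifted cooperative policy of width $W$* plays the $a$-component of a maximizer of
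$$
\max_{a,\omega}\ \sum_iF_i\big((s,a,\omega)_{\mathbb N_i^1}\big). \tag{7}
$$
We allow the value $-\infty$, which a large finite penalty can replace. Put
$$
r=\max_i\operatorname{osc}(R_i),\qquad N=\max_i|\mathcal S_i||\mathcal A_i|,\qquad\Lambda_m=\sum_{t=0}^{m-1}(\gamma\|\mathbf C\|_1)^t.
$$

**Theorem 4.** *Consider any graph-structured MDP and any $m\ge1$, and let $K=\lceil2\Lambda_m^2\gamma^{-2m}\log(4Nm)\rceil$. There is an objective (7) of width $K+\dots+K^m$ whose policy satisfies, under every tie rule,*
$$
\operatorname{gap}(\pi)\le\frac{2nr\,\gamma^{m+2}}{(1-\gamma)^2}.
$$
*Node $i$ constructs $F_i$ from $R_i$, $\mathbb P_i$ and $K$ private random numbers. The construction succeeds with probability at least $1-2^{-n}$.*

The proof is in Appendix D. Here $m$ is the depth of the plans. On graphs of maximum degree $d$ we have $\|\mathbf C\|_1\le d+1$. For fixed $\gamma,d,N,r$, a loss of $\varepsilon$ per agent is then achieved with width $\exp(O(\log^2(1/\varepsilon)))$, independently of $n$. As in (6), the maximization is joint over the network, and we do not claim that it is efficient in general.

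**Proof sketch:** The auxiliary variables are a node's states and actions on a sampled scenario tree. There are $e^{O(n)}$ joint state-action pairs, but a sampling error of order $n$ has probability $e^{-\Omega(nK)}$. A branching factor independent of $n$ therefore works for all pairs at once.

## 5. Discussion

For one active agent, Theorem 2 settles the minimax exponent. For $c\in(1/4,1)$, its bounds still differ by a polynomial factor in $m$. The commitment example uses a node of degree $m+1$, so the exponent at a fixed maximum degree remains open when $\lambda(c)>\sqrt c$.

For many agents, exponential accuracy requires a larger policy class than (6) or an assumption beyond weak interactions. We do not know whether the width in Theorem 4 can be made polynomial in $1/\varepsilon$.

## A. Proof of Theorem 1

Let $M_\ell$ be the time-inhomogeneous MDP that uses the true kernel for its first $\ell$ transitions and the frozen kernel afterwards. Its optimal $Q$-function at time zero is $Q_\ell=(\mathscr B^*)^\ell Q^\dagger$. Thus $Q_0=Q^\dagger$ and $Q_\ell\to Q^*$. Write $\Delta_\ell=Q_{\ell+1}-Q_\ell$.

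**Lemma 1.** *We have $\|\Delta_0\|_\infty\le e_m$. Moreover, for all $\ell\ge0$, states $s$ and actions $a,a'$,*
$$
\Delta_\ell(s,a)-\Delta_\ell(s,a')\le2\gamma^\ell e_m\theta_{m+\ell}.
$$

The Bellman operator of $\pi^\dagger$ and the operator $\mathscr B^*$ are $\gamma$-contractions that both map $Q_0$ to $Q_1$. Their fixed points $Q^{\pi^\dagger}$ and $Q^*$ therefore lie within $\gamma e_m/(1-\gamma)$ of $Q_1$. This proves (4) with the first term of the minimum.

For the second term, let $a$ be optimal at $s$ and let $a'=\pi^\dagger(s)$. Since $Q^\dagger(s,a)\le Q^\dagger(s,a')$ and $Q^*=Q^\dagger+\sum_\ell\Delta_\ell$,
$$
\operatorname{reg}(s,a')\le\sum_{\ell\ge0}\big(\Delta_\ell(s,a)-\Delta_\ell(s,a')\big)\le2e_m\sum_{\ell\ge0}\gamma^\ell\theta_{m+\ell}.
$$
Identity (1) completes the proof. $\square$

### A.1. Proof of Lemma 1

Write $M^+=M_{\ell+1}$, $M^-=M_\ell$ and $k=m+\ell$. The two models differ only in the transition from time $\ell$ to time $\ell+1$, and only at nodes with $|j|=m$. There the difference is at most $h_j$ in total variation. Freezing cannot increase an influence, so (2) holds for every kernel of both models.

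To *couple two laws $\nu,\nu'$ using a uniform variable $U$* means the following. If $U\ge d_{\rm TV}(\nu,\nu')$, make one common draw from the normalized measure $\min(\nu,\nu')$. Otherwise draw from the normalized measures $(\nu-\nu')_+$ and $(\nu'-\nu)_+$ respectively. The outputs have laws $\nu$ and $\nu'$. All such draws use fresh randomness, independently across nodes.

**The effect of changing the model.** Let $U'_{t,j}$ be a second array of independent uniforms, independent of those in (3). Set $J_t=\emptyset$ for $t\le\ell$, and
$$
J_{\ell+1}=\{j:U'_{\ell+1,j}<h_j\},\qquad J_{t+1}=\{j:U'_{t+1,j}<(\mathbf C\mathbf 1_{J_t})_j\}\quad(t>\ell).
$$
By induction, $\mathbb E\mathbf 1_{J_{\ell+1+t}}\le\mathbf C^th$ entrywise. Also $(\mathbf C^th)_1=0$ for $t<m$. Hence
$$
L:=\operatorname{osc}(R_1)\sum_t\gamma^t\mathbf 1\{1\in J_t\}\quad\text{satisfies}\quad\mathbb EL\le\gamma^\ell e_m. \tag{8}
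$$

Consider a trajectory of $M^+$ and one of $M^-$ that start at the same state and take the same actions. Suppose that each coordinate $j$ at each time $t$ is either drawn identically in both or coupled using $U'_{t,j}$. By (2) and induction, the trajectories agree outside $J_t$ at time $t$. Their discounted returns then differ by at most $L$.

Couple all coordinates in this way, and let the common actions after the first be optimal for one trajectory, and then for the other. This gives $\|\Delta_\ell\|_\infty\le\gamma^\ell e_m$, which proves the first claim.

**Four trajectories.** We construct $X^+,Y^+$ in $M^+$ and $X^-,Y^-$ in $M^-$, all starting at $s$. The $X$ trajectories first play $a$, and the $Y$ trajectories first play $a'$. After that, $X^+$ acts optimally in $M^+$ and $Y^-$ acts optimally in $M^-$. Unless stated otherwise, $X^-$ copies the action of $X^+$, and $Y^+$ copies the action of $Y^-$.

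Conditionally on the joint past, each trajectory will move according to its own kernel. The copied actions are nonanticipating, so their expected returns are at most optimal. Writing $\operatorname{ret}$ for the discounted return, we obtain
$$
\Delta_\ell(s,a)-\Delta_\ell(s,a')\le\mathbb E\big[\operatorname{ret}X^+-\operatorname{ret}X^-+\operatorname{ret}Y^--\operatorname{ret}Y^+\big]. \tag{9}
$$

Let $\tau$ be the first time $t$ at which either $t\ge1$ and $D_t=\emptyset$, or $t+|j|\ge k-1$ for some $j\in D_t\cup\{1\}$. Then $\tau\le k-1$. We say that *extinction* occurs if $\tau\ge1$ and $D_\tau=\emptyset$, and that *contact* occurs otherwise. Contact has probability $\theta_k$.

**Up to time $\tau$.** We maintain two properties, both true at $t=0$:

- (I) $X_t^+=X_t^-$ and $Y_t^+=Y_t^-$ at every node with $|j|\le k-t$.
- (II) $X_t^+=Y_t^+$ and $X_t^-=Y_t^-$ at every node outside $D_t$.

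Suppose they hold at a time $t<\tau$. Every node of $D_t\cup\{1\}$ then lies within distance $k-t-2$ of node 1.

First let $|j|\le k-t-1$. Property (I) applies throughout $\mathbb N_j^1$. The two models have the same kernel at $j$, because $t=\ell$ would force $|j|\le m-1$. So the next coordinates of $X^+$ and $X^-$ have a common law $\nu$, and those of $Y^+$ and $Y^-$ have a common law $\nu'$. Actions can differ only at node 1, so (II) and (2) give
$$
d_{\rm TV}(\nu,\nu')\le(\mathbf C\mathbf 1_{D_t\cup\{1\}})_j.
$$
Couple these laws using $U_{t+1,j}$. Give the first output to both $X$ trajectories and the second to both $Y$ trajectories. The outputs can differ only if $j\in D_{t+1}$.

Now let $|j|\ge k-t$. Then $\mathbb N_j^1$ is disjoint from $D_t\cup\{1\}$. By (II), the next coordinates of $X^+$ and $Y^+$ have a common law, and so do those of $X^-$ and $Y^-$. Couple these two laws using $U'_{t+1,j}$, and give the outputs to the respective pairs. Properties (I) and (II) now hold at time $t+1$.

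**After extinction.** By (II), $X_\tau^+=Y_\tau^+$ and $X_\tau^-=Y_\tau^-$. From time $\tau$ on, let $Y^+$ take the states and actions of $X^+$, and let $X^-$ take those of $Y^-$. The rewards in (9) cancel from time $\tau$ on. They also cancel before $\tau$, by (I) at node 1. The bracket in (9) is therefore zero.

**After contact.** Keep the original copying rule. Couple every later coordinate of $(X^+,X^-)$ using $U'$, and do the same for $(Y^+,Y^-)$. Over their entire history, both pairs satisfy the conditions stated after (8). The bracket in (9) is therefore at most $2L$.

Contact is determined by $U$, and $L$ is determined by $U'$. By independence, the right side of (9) is at most $2\theta_k\mathbb EL\le2\gamma^\ell e_m\theta_k$. $\square$

## B. Proof of Theorem 2

We use one survival estimate and two constructions. In Lemmas 3 and 4, "every policy" includes the randomized policies with access to past global states allowed in Theorem 2.

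**Lemma 2.** *Let $0<c<1$.*

*(i) If $\max\{\|\mathbf C\|_1,\|\mathbf C\|_\infty\}\le c$, then $q_t:=\Pr(D_1,\dots,D_t\ne\emptyset)\le\lambda^t$ for all $t\ge0$.*

*(ii) If $Z_0=0$ and $Z_{t+1}\sim\operatorname{Bin}(Z_t+1,c)$ given the past, then $\Pr(Z_1,\dots,Z_t>0)\ge c\lambda^t/t$ for all $t\ge1$.*

**Lemma 3 (Collision).** *For $0<c\le1$ and $m\ge2$, the class contains an MDP of maximum degree three in which every policy has gap at least $\dfrac{\gamma^3c^2}{4(1-\gamma)}(\gamma c^{3/2})^m$.*

**Lemma 4 (Commitment).** *For $0<c<1$ and $m\ge2$, the class contains an MDP in which every policy has gap at least $\dfrac{\gamma^2(1-\gamma)c^2(1-c)}{64m^3}(\gamma c\lambda)^m$.*

Lemmas 3 and 4 give all the lower bounds, with Lemma 3 applied at $c=1$ for part (c). The upper bound in (c) follows from (4) and $e_m\le\gamma^{m+1}/(1-\gamma)$.

Now let $c<1$, and put $v_t(j)=\Pr(D_1,\dots,D_t\ne\emptyset,\ j\in D_t)$. By (3), $v_0=0$ and $v_{t+1}\le\mathbf Cv_t+q_t\mathbf C\mathbf 1_{\{1\}}$. Hence
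$$
v_t\le\sum_{i=0}^{t-1}q_i\,\mathbf C^{t-i}\mathbf 1_{\{1\}}. \tag{10}
$$
Contact before time $k-1$ must occur through a node of $D_t$, so
$$
\theta_k\le q_{k-1}+\sum_{t\le k-2}\ \sum_{|j|\ge k-1-t}v_t(j).
$$
Substitute (10) and write $p=t-i$. The vector $\mathbf C^p\mathbf 1_{\{1\}}$ is supported on $|j|\le p$ and has total mass at most $c^p$. It therefore contributes only if $p\ge k-1-i-p$. Summing over $p$ and applying Lemma 2(i) gives
$$
\theta_k\le\frac1{1-c}\sum_{i=0}^{k-1}\lambda^ic^{(k-1-i)/2}\le\frac{k\mu^{k-1}}{1-c}. \tag{11}
$$
Using $m+\ell\le m(1+\ell)$ and $(\mathbf C^th)_1\le c^{t+1}$, we obtain
$$
\sum_{\ell\ge0}\gamma^\ell\theta_{m+\ell}\le\frac{m\mu^{m-1}}{(1-c)(1-\mu)^2},\qquad e_m\le\frac{c\,(\gamma c)^m}{1-c}.
$$
Since $c\le\mu$, inequality (4) proves the upper bound in (a). For $c\le1/4$ we have $\lambda<\sqrt c$, so the sum in (11) is at most $c^{(k-1)/2}/(1-\lambda/\sqrt c)$. This removes the factor $m$ and proves (b). $\square$

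### B.1. Proof of Lemma 2

Let $\beta_k=\lambda^{-k}\prod_{i=1}^k(1-c^i)$. Then $\beta_k(1-c^{k+1})=\lambda\beta_{k+1}$, and (5) says that $\sum_k\beta_kc^{k+1}=\lambda$. For integers $z\ge0$, with the convention $0^0=1$, define
$$
f(z)=\sum_{k\ge0}\beta_k\big(1-(1-c^k)^z\big).
$$
We have $f(0)=0$, and $1\le f(z)\le z\lambda/c$ for $z\ge1$.

For (i), put $Z_t=|D_t|$ and condition on the past, with $Z_t=z$. Then $Z_{t+1}$ is a sum of independent Bernoulli variables with means $p_j$. The row sums give $p_j\le c$, and the column sums give $\sum_jp_j\le c(z+1)$. For $x\in[0,1]$, Bernoulli's inequality yields
$$
\mathbb E(1-x)^{Z_{t+1}}=\prod_j(1-p_jx)\ge\prod_j(1-cx)^{p_j/c}\ge(1-cx)^{z+1}.
$$
Taking $x=c^k$ and summing,
$$
\mathbb Ef(Z_{t+1})\le\sum_{k\ge0}\beta_k\big(1-(1-c^{k+1})^{z+1}\big)=\lambda+\lambda\sum_{k\ge1}\beta_k\big(1-(1-c^k)^z\big).
$$
The right side equals $\lambda$ if $z=0$ and $\lambda f(z)$ if $z\ge1$. By induction, for $t\ge1$,
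$$
\mathbb E\big[f(Z_t);\ Z_1,\dots,Z_t>0\big]\le\lambda^t. \tag{12}
$$
Since $f\ge1$ on the positive integers, (i) follows.

For the binomial chain, $\mathbb E(1-x)^{Z_{t+1}}=(1-cx)^{z+1}$, so (12) holds with equality. Since $Z_t\le t$, we have $f(Z_t)\le t/c$, and (ii) follows. $\square$

### B.2. Proof of Lemma 3

We say that a node *copies* a quantity in $\{-1,0,1\}$ *with probability $p$* if its next state equals that quantity with probability $p$ and is $0$ otherwise. Each input to the quantity then has influence at most $p$.

Let $k=\lfloor m/2\rfloor+1$, so that $m<2k\le m+2$. The graph consists of a cycle and a tail, with arrows showing the direction of copying:
$$
1\to o_1\to\dots\to o_{k-1}\to w\to p_{k-1}\to\dots\to p_1\to1,\qquad z_k\to\dots\to z_1\to w.
$$
States lie in $\{-1,0,1\}$, the action is $a\in\{\pm1\}$, and $R_1=s_1/2$. The dynamics are as follows.

- Node $z_k$ draws a fresh uniform sign at every step.
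- Node $o_1$ copies $a$ with probability $c$.
- Node $w$ copies the product $o_{k-1}z_1$ with probability $c/2$.
- Every other node copies its predecessor with probability $c$.

All row and column sums of $\mathbf C$ are at most $c$.

The signs $a(t)$ and $z_k(t)$ each need $k-1$ copies to become inputs of $w$. After $w$ copies their product, it needs $k$ more copies to reach node 1. All these coins are independent of the history up to time $t$, so
$$
\mathbb E\,R_1(s_1(t+2k))=\tfrac14c^{3k-1}\,\mathbb E[a(t)z_k(t)].
$$
Rewards before time $2k$ do not depend on the actions. An optimal policy therefore plays $a(t)=z_k(t)$ for $t\ge1$. Since $z_k$ is at distance $2k>m$, every policy under consideration has $\mathbb E[a(t)z_k(t)]=0$ for $t\ge1$. Its gap equals
$$
\frac{\gamma^{2k+1}c^{3k-1}}{4(1-\gamma)},
$$
and the claim follows from $2k\le m+2$. $\square$

### B.3. Proof of Lemma 4

Put $\eta=c/m^2$, $\tilde c=c-\eta$ and $\kappa=(1-\gamma)/8$. The action is $a\in\{\pm1\}$. There are two lines of nodes, in which each node copies its predecessor with probability $\tilde c$:
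$$
a\to y_1\to\dots\to y_m,\qquad z_{m+1}\to z_m\to\dots\to z_1.
$$
Node $z_{m+1}$ draws a fresh uniform sign at every step. Node 1 is adjacent to $z_1$ and to every $y_i$, so $z_{m+1}$ is at distance $m+1$.

Call the action *compliant* if no $y_i$ equals $-a$. Node 1 has state $s_1\in\{0,1\}$ and reward $s_1$. Its next state is $1$ with probability $\eta g$, where
$$
g=\tfrac12\mathbf 1\{a\text{ is compliant}\}+\kappa(1+az_1)\in[0,1].
$$
Each column sum is at most $\tilde c+\eta=c$. The row sum of node 1 is at most $(m+2)\eta\le c$, and the others are at most $\tilde c$. The expected return is $s_1(0)+\gamma\eta\,\mathbb E\sum_t\gamma^tg(t)$.

**Optimal play is compliant.** If all nonzero $y_i$ agree, a compliant action exists and preserves this property. Complying forever earns a discounted sum of $g$ of at least $\frac1{2(1-\gamma)}$. A noncompliant first action earns at most $\frac\gamma{2(1-\gamma)}+\frac14$, which is smaller.

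**The cost of a wrong commitment.** Consider a state $s$ with $y=0$, $z_1=\dots=z_m=0$ and $z_{m+1}=\sigma\in\{\pm1\}$. Let $T$ be the first positive time at which $y=0$. Both first actions are compliant, and optimal play repeats the first action at all times before $T$.

The time $T$ and the process $z$ are independent, and neither depends on the actions. The optimal discounted sum of $g$ from time $T$ on depends only on $z(T)$. Finally, $\mathbb Ez_1(t)$ equals $\sigma\tilde c^{\,m}$ at $t=m$ and is zero at all other times. Therefore
$$
Q^*(s,\sigma)-Q^*(s,-\sigma)=2\gamma\eta\kappa\,(\gamma\tilde c)^m\Pr(T>m).
$$

Now start from $y=0$, $z=0$. With probability $1-\tilde c\ge1-c$, the state at time 1 has the form above. The sign $\sigma$ is independent of everything the policy observes, so the policy plays $-\sigma$ with conditional probability $1/2$. By (1),
$$
\operatorname{gap}(\pi)\ge\gamma^2(1-c)\,\eta\kappa\,(\gamma\tilde c)^m\Pr(T>m). \tag{13}
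$$

**The duration of the commitment.** Up to time $m$, the number of nonzero $y_i$ is the chain of Lemma 2(ii) with parameter $\tilde c$. It is determined by $m(m+1)/2$ coins. Write each coin as the product of independent coins of biases $c$ and $1-m^{-2}$. All coins of the second kind succeed with probability at least $1-\frac{m+1}{2m}\ge\frac14$. Hence $\Pr(T>m)\ge c\lambda^m/(4m)$. Also $\tilde c^{\,m}\ge c^m/2$. Substituting both bounds in (13) proves the lemma. $\square$

**Without the column-sum bound.** Suppose instead that every $y_i$ copies $a$ directly, with probability $\tilde c$. The row sums are still at most $c$, and the derivation of (13) is unchanged. Now $\Pr(T>m)=(1-(1-\tilde c)^m)^m\to1$, so every policy has gap $\Omega(m^{-2}(\gamma c)^m)$.

## C. Proof of Theorem 3

**Construction.** Put $\epsilon=c/3$ and $L=m+1$. Divide the path into $\lfloor n/(m+2)\rfloor$ noninteracting blocks of $m+2$ consecutive nodes, and make the remaining nodes trivial. Label the nodes of a block $0,\dots,L$.

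- Node $0$ holds two signs $(x,v)$ and has no action or reward.
- Each node $1\le i<L$ holds a flag $f_i\in\{0,1\}$ and chooses a sign $a_i$.
- Node $L$ holds a sign $y$ and a flag $f_L$, and chooses a sign $b$.

Node $i\ge1$ has reward $-f_i$. We say that link $i\in\{1,\dots,L\}$ is *broken* if entries $i-1$ and $i$ of the sequence $(x,a_1,\dots,a_{L-1},y)$, indexed from zero, differ. The following updates are made independently.

- The next $v$ is uniform.
- The next $x$ equals $v$ with probability $\epsilon$ and is otherwise uniform.
- The next $y$ equals $b$ with probability $\epsilon$ and is otherwise uniform.
- The next $f_i$ is Bernoulli with mean $\epsilon\,\mathbf 1\{\text{link }i\text{ is broken}\}$.

All row and column sums of $\mathbf C$ are at most $3\epsilon=c$.

**The optimal $Q$-function.** Let $B$ be the number of broken links in a block. Its minimum over actions is $\mathbf 1\{x\ne y\}$. The next values of $x$ and $y$ differ with probability $(1-\epsilon^2vb)/2$. Substitution in the Bellman equation shows that the optimal value of a block is
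$$
-\sum_if_i-\gamma\epsilon\,\mathbf 1\{x\ne y\}-\frac{\gamma^2\epsilon(1-\epsilon^2)}{2(1-\gamma)}.
$$
Hence $\operatorname{reg}$ is the sum over blocks of
$$
\gamma\epsilon\big(B-\mathbf 1\{x\ne y\}\big)+\gamma^2\epsilon^3\,\mathbf 1\{b\ne v\}.
$$
When $x=y$, the only block action with zero regret is $a_1=\dots=a_{L-1}=x$ and $b=v$. Any other block action has regret at least $\gamma^2\epsilon^3$.

**Cut and paste.** Let $\pi$ be cooperative with objective $F=\sum_iF_i$. Adding a sufficiently small separable term that encodes the lexicographic order, we may assume that $\pi(s)$ is the unique maximizer of $F(s,\cdot)$ for every $s$.

Fix a block. Let $s^+$ and $s^-$ be global states that have $x=y$ in this block and differ only in its sign $v=\pm1$. We claim that $\pi$ has positive regret in the block at one of these two states.

Suppose not. Then $\pi(s^+)$ and $\pi(s^-)$ agree at nodes $1,\dots,L-1$ and differ at node $L$. Let $\bar a^\pm$ equal $\pi(s^\pm)$ on the part of the path strictly left of node $L$, and $\pi(s^\mp)$ on the rest. If the scope of $F_i$ lies strictly left of node $L$, then
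$$
F_i(s^\pm,\bar a^\pm)=F_i(s^\pm,\pi(s^\pm)).
$$
Every other scope lies strictly right of node $0$, because its diameter is at most $m=L-1$. For such a term,
$$
F_i(s^\pm,\bar a^\pm)=F_i(s^\mp,\pi(s^\mp)).
$$
Summing over $i$ and both signs gives
$$
F(s^+,\bar a^+)+F(s^-,\bar a^-)=F(s^+,\pi(s^+))+F(s^-,\pi(s^-)).
$$
Since $\bar a^\pm\ne\pi(s^\pm)$, this contradicts uniqueness and proves the claim.

**Conclusion.** At every time $t\ge1$, the sign $v$ of a block is uniform and independent of all other state coordinates. Also $\Pr(x=y)\ge(1-\epsilon^2)/2\ge4/9$. By the claim, each block has expected regret at least $\frac29\gamma^2\epsilon^3\ge\gamma^2c^3/125$ at each such time. Summing in (1) proves the theorem. $\square$

## D. Proof of Theorem 4

We may assume that $r>0$. Adding constants to the rewards, we may also assume that $|R_i|\le r/2$.

**The objective.** Choose maps $\phi_i$ such that $\phi_i((s,a)_{\mathbb N_i^1},\xi)$ has law $\mathbb P_i(\cdot\mid s,a)$ when $\xi$ is uniform on $[0,1]$. Node $i$ draws independent uniforms $\xi_i^1,\dots,\xi_i^K$ once. Define
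$$
\Phi^k(s,a)=\big(\phi_i((s,a)_{\mathbb N_i^1},\xi_i^k)\big)_{i\in[n]},
$$
$$
(\widehat{\mathscr B}Q)(s,a)=R(s,a)+\frac\gamma K\sum_{k=1}^K\max_{a'}Q(\Phi^k(s,a),a'),
$$
and let $\widehat Q^{(t)}=\widehat{\mathscr B}^{\,t}R$.

For each nonempty word $w$ over $[K]$ of length at most $m$, node $i$ has auxiliary variables $(s_i^w,a_i^w)$. The empty word indexes the actual pair $(s_i,a_i)$. Set
$$
F_i=\sum_{\operatorname{len}(w)\le m}(\gamma/K)^{\operatorname{len}(w)}R_i(s_i^w,a_i^w)
$$
if $s_i^{wk}=\phi_i((s^w,a^w)_{\mathbb N_i^1},\xi_i^k)$ for all $k\in[K]$ and all words $w$ of length less than $m$. Set $F_i=-\infty$ otherwise.

Together these constraints say that $s^{wk}=\Phi^k(s^w,a^w)$. Once $(s^w,a^w)$ is fixed, the $K$ subtrees below $w$ can be optimized separately. Induction from the leaves gives
$$
\max_\omega\sum_iF_i=\widehat Q^{(m)}(s,a).
$$
The lifted policy is therefore greedy for $\widehat Q^{(m)}$, under any tie rule.

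**Uniform concentration.** Let $Q^{(t)}=(\mathscr B^*)^tR$ and $V^{(t)}=\max_aQ^{(t)}(\cdot,a)$. Let $\delta_t$ be the largest change in $V^{(t)}$ caused by altering one coordinate. Then $\delta_0\le r$, and coupling the next states coordinate by coordinate gives $\delta_{t+1}\le r+\gamma\|\mathbf C\|_1\delta_t$. Thus $\delta_t\le r\Lambda_m$ for $t<m$.

We use the inequality of McDiarmid (1989). If a function of independent variables changes by at most $d_j$ when variable $j$ is altered, then it deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_jd_j^2)$.

Fix $(s,a)$ and $t<m$. The average $\frac1K\sum_kV^{(t)}(\Phi^k(s,a))$ is a function of the $nK$ variables $\xi_i^k$, with differences at most $r\Lambda_m/K$. Its mean is $\sum_{s'}\mathbb P(s'\mid s,a)V^{(t)}(s')$. For $x=nr\gamma^m/2$, the probability of a deviation larger than $x$ is at most
$$
2\exp\Big(-\frac{nK\gamma^{2m}}{2\Lambda_m^2}\Big)\le2(4Nm)^{-n}.
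$$
There are at most $mN^n$ choices of $(s,a,t)$. So, with probability at least $1-2^{-n}$,
$$
\|\widehat{\mathscr B}Q^{(t)}-\mathscr B^*Q^{(t)}\|_\infty\le\gamma x\qquad\text{for all }t<m.
$$

**Conclusion.** The operator $\widehat{\mathscr B}$ is a $\gamma$-contraction. On the event above, it follows that
$$
\|\widehat Q^{(m)}-Q^{(m)}\|_\infty\le\frac{\gamma x}{1-\gamma}=\frac{nr\gamma^{m+1}}{2(1-\gamma)}.
$$
We also have
$$
\|Q^{(m)}-Q^*\|_\infty\le\gamma^m\|R-Q^*\|_\infty\le\frac{nr\gamma^{m+1}}{2(1-\gamma)}.
$$
Every action greedy for $\widehat Q^{(m)}$ thus has regret at most $2nr\gamma^{m+1}/(1-\gamma)$, and (1) gives the stated bound. $\square$
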